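# The Cost of the Least Squares Reformulation of PageRank: Tight Bounds for Gradient and Incremental Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—You, Tempo and Qiu rewrote PageRank as an unconstrained least squares problem and solved it by incremental gradient steps. We determine how far this approach can be accelerated. Consider $N$ pages, teleportation probability $m\le 1/2$, and an accuracy $\varepsilon$ below an absolute constant, where $N$ is large and $\ln(1/\varepsilon)/m\le N^{1/100}$. Among algorithms that combine gradients of the unweighted cost linearly, in exact arithmetic, the best needs
$$\Theta\big((N^2\ln(1/\varepsilon)/m^2)^{1/3}\big)$$
gradients in the worst case. The lower bound holds on a connected undirected graph with uniform teleportation, even if all coefficients are tuned to that graph. By contrast, the power method needs a number of rounds independent of $N$. We also consider algorithms that move along one row at a time, with arbitrary stepsizes and in arbitrary order. If their iterates have $\ell_\nu$ norm at most $\Gamma\ge2$, where $1\le\nu\le2$, the worst-case number of updates for $\ell_1$ error $1/6$ is $\Theta(N+N^{1+1/\nu}/(m\Gamma))$.

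**Index Terms**—PageRank, least squares, Krylov subspaces, incremental algorithms, lower bounds.

## I. Introduction

PageRank [2] is a widely used centrality measure, and its distributed computation has been studied extensively since [3]. You, Tempo and Qiu [1] proposed to compute it by minimizing a least squares (LS) cost with one term for each page. A random surfer selects a page, which takes a gradient step on its own term. For known network size, they state exponential convergence with an unspecified rate. Exponentially convergent distributed schemes were later given in [4], [5], and LS costs over the simplex are treated in [6].

Once PageRank is an LS problem, it is natural to add parallel updates, momentum, line search or conjugate gradients. How much can be gained? The usual answer is expressed through the condition number, but this does not settle the question. The condition number of the PageRank matrix can be of order $N$, in which case the standard bound is no better than finite termination. Yet the star, where this happens, is solved by two conjugate gradient steps. General lower bounds [7], [8] do not settle it either, since they are free to choose the matrix and the right-hand side. In PageRank, the matrix comes from an unweighted graph and the right-hand side is a constant vector.

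This paper makes three contributions.

First, we construct a connected undirected graph on which every linear combination of successive gradients needs $\Omega((N^2\ln(1/\varepsilon)/m^2)^{1/3})$ rounds. This is the main result. It assumes that $m\le1/2$, that $\varepsilon$ is below an absolute constant, and that $N$ is large with $\ln(1/\varepsilon)/m\le N^{1/100}$.

Second, we show that conjugate gradients in exact arithmetic match this bound on every directed graph without dangling nodes. The dependence on all three parameters is therefore sharp in the stated range.

Third, for updates along one row at a time, we find the optimal tradeoff between the number of updates and the size of the iterates, at constant accuracy and for $m\le1/2$.

Section II defines the problem. Sections III and IV give the upper and lower bounds for gradient algorithms, and Section V treats incremental algorithms. Section VI concludes. Three technical lemmas are proved in the Appendix.

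**Notation:** $\|\cdot\|_\nu$ is the $\ell_\nu$ norm or the induced matrix norm, and $\|\cdot\|=\|\cdot\|_2$. The vector of ones is $\mathbf 1$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. A term $o(1)$ tends to zero as $N\to\infty$, uniformly in the other parameters.

## II. PageRank and Its Least Squares Reformulation

### A. The PageRank Problem

Let $\mathcal G$ be a directed graph on $N$ nodes, without self-loops, in which every out-degree $D_j$ is positive. An undirected edge counts as two opposite links. Set $W_{ij}=1/D_j$ if $j$ links to $i$, and $W_{ij}=0$ otherwise. For $m\in(0,1)$, let
$$\beta=1-m,\qquad H=I-\beta W,\qquad y=\frac mN\mathbf 1 .$$
The PageRank vector is the probability vector $x^*=H^{-1}y$. The reformulation in [1] is to minimize
$$f(x)=\tfrac12\|Hx-y\|^2=\tfrac12\sum_{i=1}^N(H_ix-y_i)^2, \tag{1}$$
where $H_i$ is the $i$th row of $H$. For comparison, the power method $x(k+1)=\beta Wx(k)+y$, started at zero, has $\ell_1$ error $\beta^k$ on every graph.

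Put $A=H^TH$ and $B=HH^T$. The matrix $H^{-1}=\sum_t\beta^tW^t$ is nonnegative with column sums $1/m$. Each column of $H$ has squared Euclidean norm at most $2$. Hence
$$\|H^{-1}\|_1=\frac1m,\qquad \operatorname{tr}B\le2N,\qquad \operatorname{tr}B^{-1}\le\frac N{m^2}. \tag{2}$$

### B. Gradient Algorithms

**Definition 1 (Gradient Algorithm).** In each round, a gradient algorithm evaluates $\nabla f$ at a point in the span of the previous gradients, starting from zero. Its output after $k$ rounds lies in the span of the $k$ gradients. The coefficients may depend on the graph in any way.

This includes gradient descent with any stepsizes, heavy-ball and Nesterov acceleration, conjugate gradients and LSQR [13]. Since $H^Ty=(m^2/N)\mathbf 1$, the output lies in
$$\mathcal K_k=\operatorname{span}\{\mathbf 1,A\mathbf 1,\dots,A^{k-1}\mathbf 1\}.$$
In particular, starting from the uniform vector saves at most one round. The vectors $x\in\mathcal K_k$ are exactly those satisfying
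$$x^*-x=p(A)x^*,\qquad y-Hx=p(B)y \tag{3}$$
for a real polynomial $p$ with $p(0)=1$ and $\deg p\le k$.

## III. Upper Bound for Gradient Algorithms

We follow the treatment of outlying eigenvalues in [10], [11], using the trace of the inverse to control the small ones.

**Lemma 1 (Residual Polynomial).** Let $B$ be positive definite with $\operatorname{tr}B^{-1}\le Q$. Let $L\ge1$ be an integer, and suppose that at most $d$ eigenvalues exceed $\Lambda>0$. There is a polynomial $p$ of degree at most $L+d+e\sqrt{L\Lambda Q}$ such that $p(0)=1$ and $|p|\le e^{-L}$ on the spectrum of $B$.

*Proof.* Put $\ell=L/Q$. The number $n$ of eigenvalues $\lambda_i\le\ell$ is at most $L$. For $\lambda\ge\ell$ and $n\geq1$, the arithmetic–geometric mean inequality gives
$$\prod_{\lambda_i\le\ell}|1-\lambda/\lambda_i|\le(\lambda Q/n)^n\le(e\lambda/\ell)^L .$$
The final bound also holds for $n=0$.

Let $s=\lceil e\sqrt{\Lambda/\ell}\,\rceil$, let $T_s$ be the Chebyshev polynomial, and put
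$$g(\lambda)=\frac{\Lambda\,[1-T_s(1-2\lambda/\Lambda)]}{2s^2\lambda}.$$
Then $g$ is a polynomial of degree $s-1$ with $g(0)=1$, and $0\le g(\lambda)\le\ell/(e^2\lambda)$ on $(0,\Lambda]$. Take
$$p(\lambda)=g(\lambda)^L\prod_{\lambda_i\le\ell}(1-\lambda/\lambda_i)\prod_{\lambda_i>\Lambda}(1-\lambda/\lambda_i).$$
This polynomial vanishes at the eigenvalues outside $(\ell,\Lambda]$. Inside that interval, the last product lies in $[0,1]$, so $|p|\le e^{-L}$. Finally, $L(s-1)\le e\sqrt{L\Lambda Q}$. ∎

**Theorem 1 (Upper Bound).** Let $m,\varepsilon\in(0,1)$ and $L=\lceil\ln(1/\varepsilon)\rceil$. On every graph, conjugate gradients applied to (1) in exact arithmetic satisfy $\|x(k)-x^*\|_1\le\varepsilon$ whenever
$$k\ge L+5\,(N^2L/m^2)^{1/3}.$$

*Proof.* By (2), Lemma 1 applies with $Q=N/m^2$, $d=(2N^2L/m^2)^{1/3}$ and $\Lambda=2N/d$. The resulting degree is at most $L+(1+e)d\le k$. Conjugate gradients minimize $\|y-Hx\|$ over $\mathcal K_k$, so
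$$\|x(k)-x^*\|_1\le\frac{\sqrt N}{m}\|p(B)y\|\le\frac{\sqrt N}{m}\,e^{-L}\,\frac m{\sqrt N}\le\varepsilon .\qquad∎$$

## IV. Lower Bound for Gradient Algorithms

**Theorem 2 (Lower Bound).** There are absolute constants $c,\varepsilon_0,N_0>0$ with the following property. Suppose that
$$0<m\le\tfrac12,\qquad 0<\varepsilon\le\varepsilon_0,\qquad N\ge N_0,\qquad \frac{\ln(1/\varepsilon)}m\le N^{1/100}. \tag{4}$$
Then there is a connected simple undirected graph on $N$ nodes such that $\|x-x^*\|_2>\varepsilon$ for every $x\in\mathcal K_k$ with
$$k\le c\,\big(N^2\ln(1/\varepsilon)/m^2\big)^{1/3}.$$

Under (4), Theorems 1 and 2 thus determine the worst-case number of rounds up to an absolute constant, for both $\ell_1$ and $\ell_2$ error.

**Remark 1 (Parallel Surfers).** Suppose that each round uses the gradient terms of a random set of pages. Assume that this set is independent of the past and contains every page with the same probability, and that the stepsizes and momentum coefficients are deterministic. Then $\mathbb E\,x(k)\in\mathcal K_k$, so Theorem 2 also bounds $\mathbb E\|x(k)-x^*\|$ from below. This covers the known-size algorithm of [1] with independent uniform sampling, run with any number of simultaneous surfers.

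**Remark 2 (Scope).** The theorem concerns the unweighted cost (1), and reweighting can help. Take $\Omega=\operatorname{diag}(1/\|H_i\|_1)\le I$ and $\widehat H=\Omega^{1/2}H$. The Cauchy–Schwarz inequality gives $\|\widehat H\|^2\le2$, and $\sum_i\|H_i\|_1\le2N$ gives $\operatorname{tr}(\widehat H\widehat H^T)^{-1}\le2N/m^2$. Applying Lemma 1 with $\Lambda=2$ and $d=0$, the proof of Theorem 1 yields $\ell_1$ error $\sqrt2e^{-L}$ within $L+2e\sqrt{NL}/m$ rounds. We do not prove a lower bound for reweighted gradient algorithms.

### A. Construction of the Graph

The exponent $2/3$ can be anticipated from (2). A spectrum containing the singular values $\delta,2\delta,\dots,d\delta$ should force about $d$ rounds. The bound on $\operatorname{tr}B^{-1}$ requires $\delta\gtrsim m/\sqrt N$, and the bound on $\operatorname{tr}B$ requires $d^3\delta^2\lesssim N$. This leaves room for $d\asymp(N/m)^{2/3}$. The difficulty is to realize such a spectrum in one connected graph, with enough of it excited by the constant vector $y$.

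Assume (4), with $\varepsilon_0\le e^{-10}$. Put $\mu=(1-\beta^2)/\beta\in[2m,3m]$ and
$$L=\Big\lfloor\frac{\ln(1/\varepsilon)}{10}\Big\rfloor,\quad \delta=\frac{10\mu}{\sqrt{NL}},\quad R=\lfloor(N\delta)^{2/3}\rfloor,\quad r=\sqrt R,\quad J=\lceil N^{0.35}\rceil .$$
Then $N^{-0.51}\le\delta\lesssim N^{-1/2}$ and $r\asymp(N\delta)^{1/3}\to\infty$. Consequently,
$$\frac r\delta\asymp\Big(\frac{N^2L}{m^2}\Big)^{1/3},\qquad N^{1/3}\lesssim\frac1{r\delta}=o(J),\qquad \frac{J\delta}{\mu}=o(1). \tag{5}$$

The graph has three parts.

1. **Blocks.** For $L\le j\le J$, let $\rho_j>1$ solve
$$(j\delta+\beta\rho_j)(j\delta+\beta/\rho_j)=1 .$$
Equivalently, $\rho_j+1/\rho_j=\mu/(j\delta)-j\delta/\beta$. Thus $\rho_j\le\mu/(j\delta)$ and $\rho_j\asymp\sqrt{NL}/j$. Block $j$ is the complete bipartite graph with
$$a_j=\lceil(j/L)^{0.9}\rceil\ \text{ hubs}\qquad\text{and}\qquad b_j=\lceil a_j\rho_j^2\rceil\ \text{ leaves}.$$

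2. **Chain.** Let $T=\lfloor N/(4R+4)\rfloor$. The chain has sites $0,1,\dots,2T$. An even site holds one node and an odd site holds $R$ nodes. All pairs of nodes in consecutive sites are adjacent. Let $h_*$ be the node at site $2T$.

3. **Connections.** Choose one hub $h_j$ in each block and add the edges of the path $h_*,h_L,h_{L+1},\dots,h_J$. Attach pendant nodes to $h_*$ until there are exactly $N$ nodes.

For large $N$, the number of nodes in the blocks is at most
$$\sum_j2a_j\rho_j^2\le\frac{4N}{100}\sum_{j\ge L}L^{0.1}j^{-1.1}\le0.44N .$$
The chain has at most $N/4+1$ nodes. Hence the construction is feasible, and $h_*$ has degree at least $N/4$.

### B. Proof of the Lower Bound

In the next two lemmas, $x\in\mathcal K_k$ satisfies $\|x-x^*\|\le\varepsilon$, the polynomial $p$ is given by (3), and $N$ is sufficiently large. The blocks force $p$ to be small on a grid near the origin.

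**Lemma 2 (Constraint from the Blocks).** For each $L\le j\le J$ there is a number $\sigma_j$ with $|\sigma_j-j\delta|\le\delta/4$ and $|p(\sigma_j^2)|\lesssim\varepsilon j^2$.

The chain gives a much weaker bound, but over a much longer interval.

**Lemma 3 (Constraint from the Chain).** There is an absolute constant $C_0\ge2$ with the following property. Put $S=r/C_0$ and suppose that $k\le S/(400\delta)$. For some $\sigma_*\in[1,\sqrt3]$,
$$|p(\sigma^2)|\le\varepsilon N^5\qquad\text{whenever }\ C_0/r\le\sigma\le S\ \text{ and }\ |\sigma-\sigma_*|\ge1/N .$$

We combine the two constraints through a sampling inequality. It belongs to the same circle of ideas as [14], [15], and we include a short proof.

**Lemma 4 (Sampling).** Let $\Phi$ be an entire function of exponential type at most $1/100$ that is real and bounded on $\mathbb R$. Suppose that every interval of length $10L$ contains $L$ points, at mutual distances at least $1/2$, where $|\Phi|\le M$. Then $\sup_{\mathbb R}|\Phi|\le2\cdot110^LM$.

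*Proof of Theorem 2.* Suppose that $k\le S/(400\delta)$ and that some $x\in\mathcal K_k$ has $\|x-x^*\|\le\varepsilon$. By (5), it suffices to derive a contradiction. Define
$$\sigma(t)=S\,|\sin(\delta t/S)|,\qquad \Phi(t)=p\big(S^2\sin^2(\delta t/S)\big)\left(\frac{\sin(t/4000)}{t/4000}\right)^{20}.$$
Then $\Phi(0)=1$, $\Phi$ is bounded on $\mathbb R$, and its type is at most $2k\delta/S+1/200\le1/100$.

Let $E$ be the set of real $t$ for which $\sigma(t)$ is one of the $\sigma_j$ or lies in the range of Lemma 3. We always have $|t|\ge\sigma(t)/\delta$.

- If $\sigma(t)=\sigma_j$, then $|t|\ge j/2$. Lemma 2 gives $|\Phi(t)|\lesssim\varepsilon j^2|t|^{-2}\lesssim\varepsilon$.
- In the range of Lemma 3, (5) gives $|t|\gtrsim N^{1/3}$. Hence $|\Phi(t)|\lesssim\varepsilon N^{5-20/3}\le\varepsilon$.

Thus $|\Phi|\lesssim\varepsilon$ on $E$.

We next bound the gaps of $E$. This set is symmetric about zero and has period $\pi S/\delta$. On $(0,2J]$, the function $\sigma(t)/\delta$ has derivative $1-o(1)$. So the point corresponding to $\sigma_L$ is at most $3L/2$, and the points corresponding to consecutive $\sigma_j$ are at most $2$ apart. By (5), $\sigma_J\ge C_0/r$. From the point corresponding to $\sigma_J$ up to half the period, $E$ therefore contains everything except one interval of length $O(1/(N\delta))=o(1)$.

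It follows that all gaps of $E$ have length at most $2$, apart from gaps of length at most $3L$ around the multiples of the period. An interval of length $10L$ meets at most one of these long gaps. It therefore contains a subinterval of length $3L$ that avoids them. Divide this subinterval into $L$ pieces of length $3$, and choose a point of $E$ in the first $5/2$ units of each piece.

Lemma 4 now applies. Since $110^L\le\varepsilon^{-1/2}$, it gives
$$1=\Phi(0)\lesssim110^L\varepsilon\le\varepsilon^{1/2}.$$
This is false if $\varepsilon_0$ is a sufficiently small absolute constant. ∎

### C. Relations to the State of the Art

The closest upper bound is that of Spielman and Woo [11], who analyze conjugate gradients under a trace constraint. Their argument, combined with (2), already gives $O((N/m)^{2/3}\ln(1/\varepsilon))$ rounds. Theorem 1 reduces the power of the logarithm to $1/3$. Theorem 2 shows that none of the three exponents can be reduced further in the range (4), even for undirected graphs.

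Matrices on which the normal equations are a poor choice have long been known [9]. Dereziński, Epperly and Meyer [8] prove sharp lower bounds for randomized matrix–vector algorithms on general linear systems, including systems with outlying singular values. Their algorithm class is wider than ours and contains the power method. For that reason, their bounds cannot produce growth in $N$ for PageRank with fixed $m$ and $\varepsilon$. The lower bound of [12] for discounted value iteration likewise depends on the discount factor and does not grow with the dimension. To our knowledge, Theorem 2 is the first lower bound growing polynomially in $N$ for all gradient algorithms on (1).

## V. Incremental Algorithms with Arbitrary Stepsizes

Definition 1 gives all pages a common stepsize. We now allow a separate stepsize at every update, while keeping the incremental form of [1]:
$$x(0)=0,\qquad x(k+1)=x(k)+c_kH_{s(k)}^T. \tag{6}$$
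The pages $s(k)$ and the real numbers $c_k$ are arbitrary and may depend on $x^*$. Without further restrictions, $N$ updates suffice. The next result shows that such speed requires large intermediate iterates. Its proof is similar in spirit to the hybrid argument of [17].

**Theorem 3 (Updates Versus Peak Norm).** Let $N\ge30$, $m\le1/2$, $1\le\nu\le2$ and $\Gamma\ge2$. Consider trajectories (6) with $\|x(t)\|_\nu\le\Gamma$ at all times.

(a) On the undirected star with $N$ nodes, $\|x(k)-x^*\|_1\le1/6$ implies
$$k\gtrsim N+\frac{N^{1+1/\nu}}{m\Gamma}.$$

(b) On every graph, some such trajectory reaches $x^*$ in $N\lceil4N^{1/\nu}/(m\Gamma)\rceil$ updates.

*Proof.* (a) Call the hub $0$ and let $n=N-1$. Write $\bar x$ for the average of $x$ over all leaves, and $\bar x_U$ for its average over a set $U$ of leaves. Put $\psi(x)=x_0+\beta\bar x$.

The rows of $H$ are $e_0^T-\beta\sum_{i\ge1}e_i^T$ and $e_i^T-(\beta/n)e_0^T$. Since $\mu\beta=1-\beta^2$, the functional $\psi(x)+\mu\bar x_U$ vanishes on every row whose index is outside $U$.

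Split the $k$ updates into $Q$ consecutive groups of $\lfloor n/2\rfloor$ updates, the last group possibly shorter. For a given group, let $U$ be the set of leaves that it does not select, so that $|U|\ge n/2$. Throughout the group, $\psi(x)+\mu\bar x_U$ is constant and $|\bar x_U|\le\Gamma(2/n)^{1/\nu}$. Thus $\psi$ changes by at most $12m\Gamma n^{-1/\nu}$ during the group.

On the other hand, $x_0^*=\beta(1-x_0^*)+m/N$ gives $\psi(x^*)\ge1/3$. Hence $\psi(x(k))\ge1/6$ and
$$Q\ge\frac{n^{1/\nu}}{72m\Gamma}.$$
Moreover, $Q\ge2$. Otherwise we would have
$$\psi(x(k))=-\mu\bar x_U(k)\le\tfrac32\cdot\tfrac76\cdot\tfrac2n<\tfrac16 .$$
Therefore $k\ge(Q-1)\lfloor n/2\rfloor\ge Q\lfloor n/2\rfloor/2$, which proves (a).

(b) Let $z=H^{-T}x^*$. By (2), $\|z\|_\infty\le1/m$. Make $Q=\lceil4N^{1/\nu}/(m\Gamma)\rceil$ sweeps through the pages, using the coefficient $z_i/Q$ at page $i$. The final iterate is $x^*$. Every iterate has the form
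$$\frac tQx^*+\frac1Q\sum_{i\in I}z_iH_i^T,\qquad 0\le t\le Q,$$
for some set $I$ of pages. Each coordinate of the sum is at most $2/m$ in magnitude. The $\ell_\nu$ norm is therefore at most $1+2N^{1/\nu}/(mQ)\le\Gamma$. ∎

**Remark 3 (Consequences for Kaczmarz Updates).** Take $c_k=\alpha_k(y_{s(k)}-H_{s(k)}x(k))$ with $0\le\alpha_k\le2/\|H_{s(k)}\|^2$. This includes the stepsize $1/N$ of [1]. The Euclidean error never increases, so $\|x(k)\|\le2$. Hence every page order and every such stepsize rule needs $\Omega(N^{3/2}/m)$ updates on the star. Any trajectory (6) whose iterates are nonnegative and sum to at most one needs $\Omega(N^2/m)$ updates.

## VI. Conclusion

For fixed $m\le1/2$ and a fixed sufficiently small $\varepsilon$, the best gradient algorithm for the unweighted LS reformulation of PageRank takes $\Theta(N^{2/3})$ rounds in the worst case. Incremental row updates with a fixed Euclidean bound $\Gamma\ge2$ on the iterates take $\Theta(N^{3/2})$ updates at constant accuracy. A number of sweeps independent of $N$ therefore requires leaving both classes, as the power method does. It remains open whether the $\sqrt N$ bound of Remark 2 is optimal among locally computed row weights.

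## Appendix

### A. Proof of Lemma 2

Fix $j$ and write $a=a_j$, $b=b_j$ and $\rho=\sqrt{b/a}$. Let $X$ and $Y$ be the indicator vectors of the hubs and of the leaves of block $j$, normalized to unit length. Let $W^0$ and $H^0$ be the matrices of the graph without the path $h_*,h_L,\dots,h_J$. In the basis $(X,Y)$, the matrix $H^0$ acts as
$$\begin{pmatrix}1&-\beta\rho\\-\beta/\rho&1\end{pmatrix},$$
and $(H^0)^T$ acts as its transpose.

Let $\tilde\sigma>0$ solve $(\tilde\sigma+\beta\rho)(\tilde\sigma+\beta/\rho)=1$, and put
$$q=\tilde\sigma+\beta\rho,\qquad u=Y+X/q,\qquad v=X+Y/q .$$
Then $H^0v=\tilde\sigma u$ and $(H^0)^Tu=\tilde\sigma v$.

Implicit differentiation gives $|d\tilde\sigma/d\ln\rho|\le\tilde\sigma$, and $\tilde\sigma$ decreases in $\rho>1$. Also $0\le\ln(\rho/\rho_j)\lesssim1/b$ and $b\asymp NL^{0.1}j^{-1.1}\gtrsim N^{0.6}$. Hence $|\tilde\sigma-j\delta|\lesssim j\delta/b$, which is at most $\delta/8$ for large $N$.

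We now restore the path. The matrix $Z=W-W^0$ is nonzero only in the columns indexed by nodes of the path. Column $h_j$ has $b$ entries of size $O(b^{-2})$ and at most two entries of size $O(b^{-1})$. Since $v(h_j)=a^{-1/2}$,
$$\|Zv\|\lesssim\frac1{b\sqrt a}.$$
The vector $Z^Tu$ is supported on $h_j$ and its neighbors on the path. Its entry at $h_j$ is $O(b^{-3/2})$. The neighbors have degree $\gtrsim b$, and $u(h_j)\le1/(\beta\sqrt b)$, so the other entries are also $O(b^{-3/2})$. Thus, with
$$\mathcal H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad w=\begin{pmatrix}u\\v\end{pmatrix},$$
we have $\|w\|\le2$ and $\|(\mathcal H-\tilde\sigma I)w\|\lesssim1/(b\sqrt a)$.

Let $\Pi$ be the spectral projection of $\mathcal H$ for the interval $\mathcal I=[\tilde\sigma-\delta/8,\tilde\sigma+\delta/8]\subset(0,\infty)$. Then $\|(I-\Pi)w\|\lesssim1/(\delta b\sqrt a)$. The vector $\hat y=(y^T,0)^T$ has $\|\hat y\|=m/\sqrt N$ and $\hat y^Tw\ge m\sqrt b/N$. Therefore
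$$\frac{|\hat y^T(I-\Pi)w|}{m\sqrt b/N}\lesssim\frac{\sqrt N}{\delta\,b^{3/2}a^{1/2}}\asymp\frac{L^{0.3}j^{1.2}}{N\delta}\lesssim N^{0.003+0.42-0.49}=o(1).$$
It follows that $\|\Pi\hat y\|\gtrsim m\sqrt b/N$.

Let $(s_i,u_i,v_i)$ be the singular triples of $H$. Then $\|\Pi\hat y\|^2=\frac12\sum_{s_i\in\mathcal I}(u_i^Ty)^2$, while (3) gives
$$\varepsilon^2\ge\|p(A)x^*\|^2\ge\sum_{s_i\in\mathcal I}p(s_i^2)^2\,\frac{(u_i^Ty)^2}{s_i^2}.$$
So some singular value $\sigma_j\in\mathcal I$ satisfies
$$|p(\sigma_j^2)|\lesssim\frac{\varepsilon j\delta N}{m\sqrt b}\lesssim\frac{\varepsilon j^2\delta^2N}{m^2}\lesssim\varepsilon j^2,$$
where we used $\sqrt b\ge\rho_j\asymp m/(j\delta)$. ∎

### B. Proof of Lemma 3

We pass to an infinite chain, construct its bounded eigenfunctions, and show that they are excited by $\mathbf 1$ because of the end at site $0$.

*Step 1: The infinite chain.* Consider the chain with sites $t=0,1,2,\dots$. Represent functions that are constant on each site in the basis of normalized site indicators. The function $\mathbf 1$ becomes the sequence $\omega$, where $\omega_t=1$ for even $t$ and $\omega_t=r$ for odd $t$.

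Let $\bar H$ be the counterpart of $H$ on such sequences, and let $\bar B=\bar H\bar H^T$. The matrix $\bar H$ is tridiagonal with unit diagonal. Its off-diagonal entries are $-\beta r/2$ in even rows and $-\beta/(2r)$ in odd rows, with one exception: $\bar H_{10}=-\beta/r$.

The value of $p(\bar B)\omega$ at site $t$ depends only on the nodes within distance $2k$ and their degrees. It is therefore 2-periodic for $t>2k$. Since $k\le r/(400\delta)\le N/(400R)$, we have $4k+2<2T$. Thus, for $t\le2k+2$, this value agrees with the corresponding coordinate of $p(B)\mathbf 1$ in the finite graph. By (2) and (3),
$$\sup_t|(p(\bar B)\omega)_t|\le\|p(B)\mathbf 1\|=\frac Nm\|H(x^*-x)\|\lesssim\frac{N^{3/2}\varepsilon}m. \tag{7}$$

*Step 2: A bounded eigenfunction.* Fix $\sigma\in[C_0/r,r/C_0]$ and put
$$\lambda=\sigma^2,\qquad \xi=1/R,\qquad \eta=1/(R\lambda).$$
The numbers $\xi$, $\eta$ and $\lambda\xi$ are at most $C_0^{-2}$. Below, $C_0$ is a sufficiently large absolute constant.

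Let $z=O(\xi+\eta)$ be the small root of $(z+\xi)(z+1)=\eta$, and define
$$\gamma=r\sigma z,\qquad \gamma'=-r\sigma(1+\xi+z).$$
Both numbers solve $(\sigma+r\gamma)(\sigma+\gamma/r)=1$. Set
$$q=\sigma+r\gamma=\frac1{\sigma(1+z)},\qquad q'=\sigma+r\gamma'=-R\sigma(1+z).$$
We have $|\gamma|\lesssim1/C_0$ and $\gamma'\le-C_0/2$. Hence there are $\varphi\in[\pi/3,2\pi/3]$ and $\zeta\in(-1/2,0)$ with
$$\beta\cos\varphi=\gamma,\qquad \tfrac\beta2(\zeta+\zeta^{-1})=\gamma'.$$
Put
$$\kappa=\tfrac\beta2(\zeta-\zeta^{-1})=r\sigma\chi,\qquad \chi=\sqrt{(1+\xi+z)^2-\beta^2\eta}.$$

For $t\in\mathbb Z$, let
$$g_t=(1-c_1)\cos t\varphi+c_2\frac{\sin t\varphi}{\beta\sin\varphi},\qquad g_t'=c_1\zeta^t,$$
with $c_1,c_2$ to be chosen. Define
$$(u_t,\tilde v_t)=\begin{cases}(g_t+g'_t,\ qg_t+q'g_t'),&t\text{ even},\\(qg_t+q'g_t',\ g_t+g_t'),&t\text{ odd}.\end{cases}$$
Note that $u_0=1$. The identities $q-r\gamma=\sigma$ and $1-q\gamma/r=\sigma q$, and their primed versions, show that $(u,\tilde v)$ satisfies the singular vector equations of the doubly infinite chain.

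Set $v_0=\tilde v_0/2$ and $v_t=\tilde v_t$ for $t\ge1$. Then $\bar Hv=\sigma u$ and $\bar H^Tu=\sigma v$ hold at every $t\ge1$. Comparing with the doubly infinite equations at $t=0$, we see that they also hold there precisely when
$$c_2+\kappa c_1=-\sigma/r,\qquad qc_2+\kappa q'c_1=r\sigma\tilde v_0/2 .$$
Since $\tilde v_0=q+(q'-q)c_1$, the solution is
$$\tilde v_0=\frac{q(\chi+\xi)}{\chi-1/2},\qquad c_1=\frac{\tilde v_0-q}{q'-q},\qquad c_2=-\frac\sigma r-\kappa c_1 .$$
In particular, $\bar Bu=\lambda u$. We also have $|c_1|\lesssim\eta$, $|c_2|\lesssim1$ and $|q|+|q'c_1|\lesssim1/\sigma\le r$.

Finally, put
$$\theta=\frac{\beta u_1}r=1-\sigma v_0=1-\frac{\chi+\xi}{(1+z)(2\chi-1)}. \tag{8}$$
As a function of $(\xi,\eta)$, $\theta$ vanishes at the origin. It is smooth near the origin, with first derivatives bounded uniformly in $\beta\in[1/2,1]$.

*Step 3: Pairing with the eigenfunction.* On each parity class, $u_t$ is a combination of $e^{\pm it\varphi}$ and $\zeta^t$ with coefficients $O(r)$. The ratios $e^{\pm2i\varphi}$ and $\zeta^2$ are at distance at least $3/4$ from $1$. If a sequence $F$ is 2-periodic for $t>t_0$, summing geometric series therefore shows that
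$$\mathcal S(F)=\lim_{s\uparrow1}\sum_{t\ge0}s^tu_tF_t$$
exists, and that
$$|\mathcal S(F)|\lesssim r(t_0+1)\sup_t|F_t|. \tag{9}$$

Since $\bar B$ is symmetric and pentadiagonal, and $\bar Bu=\lambda u$,
$$\sum_ts^tu_t(\bar BF-\lambda F)_t=\sum_{|i|\le2}(s^i-1)\sum_ts^tF_t\bar B_{t,t+i}u_{t+i}.$$
The inner sums stay bounded as $s\uparrow1$, by the same geometric summation. Thus $\mathcal S(\bar BF)=\lambda\mathcal S(F)$. The sequence $\bar BF$ is again eventually 2-periodic, so iteration gives
$$\mathcal S(p(\bar B)\omega)=p(\lambda)\,\mathcal S(\omega). \tag{10}$$

*Step 4: The value of $\mathcal S(\omega)$.* Let $U,V\in\mathbb R^2$ contain the Abel sums of $u$ and $v$, respectively, over the even and the odd sites. Sum the equations $\bar Hv=\sigma u$ and $\bar H^Tu=\sigma v$ over each parity class. Using $u_0=1$ and (8), we obtain
$$H_*V=\sigma U,\qquad H_*^TU=\sigma V+h,$$
where
$$H_*=\begin{pmatrix}1&-\beta r\\-\beta/r&1\end{pmatrix},\qquad h=\frac12\begin{pmatrix}\theta\\-\beta r\end{pmatrix}.$$
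With $B_*=H_*H_*^T$, this gives $(B_*-\lambda I)U=H_*h$. Also $\mathcal S(\omega)=\omega_*^TU$, where $\omega_*=(1,r)^T$.

We use the identities
$$\operatorname{adj}(B_*-\lambda I)=(1-\beta^2)^2B_*^{-1}-\lambda I,$$
$$(1-\beta^2)H_*^{-1}\omega_*=(1+\beta R,\ r+\beta/r)^T,\qquad H_*^T\omega_*=m\omega_* .$$
They yield
$$\det(B_*-\lambda I)\,\mathcal S(\omega)=\big[(1-\beta^2)^2H_*^{-1}\omega_*-\lambda m\omega_*\big]^Th=\frac{m\beta R}2\,\Psi(\lambda), \tag{11}$$
where
$$\Psi(\lambda)=\lambda-(1+\beta)(1+\beta\xi)+\frac\theta\beta\big[(1+\beta)(\beta+\xi)-\lambda\xi\big].$$

For large $C_0$, we have $|\Psi(\lambda)-(\lambda-1-\beta)|\le1/4$ throughout the range of $\sigma$. Hence $|\Psi|\ge1/4$ outside $[1,3]$, and $\Psi(1)<0<\Psi(3)$. On $[1,3]$ we have $\eta=\xi/\lambda$, so $\Psi'=1+O(1/R)\ge1/2$. Thus $\Psi$ has a single zero $\sigma_*^2\in[1,3]$, and
$$|\Psi(\sigma^2)|\ge\frac1{2N}\qquad\text{whenever }|\sigma-\sigma_*|\ge1/N .$$

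Finally, $|\det(B_*-\lambda I)|\lesssim R^2$. Multiplying (10) by this determinant and using (7), (9) and (11), we get
$$|p(\lambda)|\lesssim\frac N{mR}\cdot R^2\cdot r(k+1)\cdot\frac{N^{3/2}\varepsilon}m\lesssim\varepsilon N^{4.02}.$$
Here we used $r^3\lesssim N^{1/2}$, $k\le N$ and $1/m\le N^{0.01}$. The last expression, including its implied constant, is at most $\varepsilon N^5$ for large $N$. ∎

### C. Proof of Lemma 4

Put $M_\infty=\sup_{\mathbb R}|\Phi|$. Bernstein's inequality [16, Ch. 11] states that an entire function of exponential type at most $\tau$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|\Phi'|\le\tau\sup_{\mathbb R}|\Phi|$. Iterating it gives $|\Phi^{(L)}|\le100^{-L}M_\infty$ on $\mathbb R$.

Fix $t\in\mathbb R$. Choose an interval of length $10L$ containing $t$, and in it choose points $t_1<\dots<t_L$ as in the hypothesis. Their separation gives
$$\prod_{j\ne i}|t_i-t_j|\ge2^{-(L-1)}(i-1)!\,(L-i)!.$$
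Lagrange interpolation with remainder then gives
$$|\Phi(t)|\le M\frac{(40L)^{L-1}}{(L-1)!}+\frac{(10L)^L}{L!}\,100^{-L}M_\infty\le(40e)^LM+(e/10)^LM_\infty .$$
Taking the supremum over $t$, and using $40e<110$ and $e/10<1/2$, proves the lemma. ∎
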